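\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Discrepancy and memorization in source-only transfer learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier trained on a source distribution $\mu$ and tested on a target distribution $\mu'$ with $D(\mu\|\mu')\le\kappa$ suffers an excess risk that no amount of source data removes. We ask what this floor is, and how fast the best algorithm approaches it. For $\kappa\le1/50$, the floor is exactly $\frac12\sqrt{1-e^{-2\kappa}}$, at most half of what empirical risk minimization guarantees. For every VC class that is closed under negation and has more than two members, we show that the minimax excess risk with $n$ samples exceeds the floor by $\disc(n)/n$, up to logarithmic factors. Here $\disc(n)$ is the combinatorial discrepancy of the class. The rate is thus $n^{-3/4}$ for linear classifiers in the plane and $n^{-1}$ for decision trees of fixed size, although both have Rademacher complexity of order $n^{-1/2}$. We also show that the optimal rate requires memorization. For linear classifiers, any algorithm that attains it must have average individual-sample mutual information at least $1/\mathrm{polylog}(n)$ on some source whose labels are pure noise.
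\end{abstract}

\section{Introduction}
In many applications of transfer learning, all training data come from a source distribution $\mu$, and the target distribution $\mu'$ is only known to be close to it. The error of a learning algorithm then has two causes, the domain shift and the finite sample. The usual analysis bounds each and adds the results, with a sampling term of order $n^{-1/2}$ given by the VC dimension or the Rademacher complexity \cite{bendavid,zhang}.

Building on \cite{russo,xu,bu}, Wu, Manton, Aickelin and Zhu \cite{wu} treated both causes in one information-theoretic bound. For the zero-one loss and no target samples, their bound on the expected excess risk of empirical risk minimization (ERM), as stated in \cite[Theorem 2]{wu2}, is
\begin{equation}
\frac1n\sum_{i=1}^n\sqrt{\frac{I(W;Z_i)+D(\mu\|\mu')}{2}}+\sup_w|L_\mu(w)-L_{\mu'}(w)|. \label{eq:wu}
\end{equation}
They note that the divergence term persists as $n\to\infty$, suggest that $I(W;Z_i)$ should tend to zero for a good algorithm, and compare their bounds with Rademacher bounds. Later work sharpened the bound for a given algorithm \cite{masiha}. We ask instead about the best algorithm. If we only know that $D(\mu\|\mu')\le\kappa$, how much excess risk is unavoidable, and how much more does a finite sample cost? The second cost turns out to be governed by the \emph{minimum} over signs of the expression whose \emph{average} over signs is the Rademacher complexity.

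The closest results that we know concern minimax regret. Agarwal and Zhang \cite{agarwal} approach the minimax regret over a family of bounded reweightings of the source at rate $n^{-1/2}$ for bounded losses. Their faster rates are for the squared loss. For a single binary decision based on a Gaussian signal, Stoye \cite{stoye}, Yata \cite{yata} and Montiel Olea \textit{et al.} \cite{mqs} found randomized rules for which sampling noise adds nothing to the worst-case regret, once the ambiguity is large enough. That is the one-bit form of the effect studied here. Blanc \cite{blanc} shows that randomized hypotheses improve the optimal error under adversarial noise. To our knowledge, no earlier work identifies the cost of sampling class by class. Our contributions are the following.

\begin{itemize}
\item[1.] We find the exact limit of the minimax excess risk for $\kappa\le1/50$, and bound the remainder by the combinatorial discrepancy of the class divided by $n$, up to logarithmic factors.
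\item[2.] We prove a matching lower bound for each class that is closed under negation and has more than two members.
\item[3.] For classes of polynomial discrepancy, such as linear classifiers, we prove that algorithms with polynomially small $I(W;Z_i)$ are polynomially slower than the optimum.
\end{itemize}

\section{Problem formulation and main results}
Let $\mathcal Z=\mathcal X\times\{\pm1\}$. A hypothesis is a function $w:\mathcal X\to[-1,1]$, which predicts $+1$ with probability $(1+w(x))/2$. Its probability of error under $\mu'$ is
\[
L_{\mu'}(w):=\tfrac12\,\E_{\mu'}[1-Yw(X)].
\]
A learning algorithm $P_{W|S}$ receives $S=(Z_1,\dots,Z_n)$, drawn IID from $\mu$. This is the case $\beta=0$ of \cite{wu}. The algorithm competes with a class $\HH$ of $\{\pm1\}$-valued functions of VC dimension $1\le\nu<\infty$, and its output need not belong to $\HH$. For measurability, we assume that every member of $\HH$ is a pointwise limit of a sequence from a fixed countable subclass.

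\subsection{Minimax excess risk and discrepancy}
For a shift budget $\kappa>0$, define
\[
R(P_{W|S}):=\sup_{D(\mu\|\mu')\le\kappa}\Big\{\E L_{\mu'}(W)-\inf_{h\in\HH}L_{\mu'}(h)\Big\},\qquad
R_n:=\inf_{P_{W|S}}R(P_{W|S}),
\]
where the supremum is over both distributions. Put
\[
\delta:=\sqrt{1-e^{-2\kappa}},\qquad \vartheta:=\frac{(1-\delta^2)\artanh\delta}{\delta}\in(0,1).
\]
We write $c,C$ for positive constants that depend only on $\kappa$. The symbols $\tilde\Theta$ and $\tilde\Omega$ hide powers of $\log n$ and constants depending on $\kappa$ and $\HH$.

Even an algorithm that knows $\mu$ cannot guarantee less than $\delta/2$. To see this, let $\mu$ put a fair label on one point where two members of $\HH$ disagree. The two targets on that point with $\E Y=\pm\delta$ have $D(\mu\|\mu')=\kappa$, and the excess risks of any $w$ under them sum to $\delta$.

The combinatorial discrepancy of $\HH$ is
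\[
\disc(n):=\max_{k\le n}\ \max_{x_1,\dots,x_k}\ \min_{s\in\{\pm1\}^k}\ \max_{h\in\HH}\Big|\sum_{i=1}^k s_ih(x_i)\Big|.
\]
Our proofs use a spectral form of it. For a finitely supported distribution $\pi$ on $\HH$ and a distribution $p$ on at most $n$ points, let $A_{\pi,p}$ be the matrix with entries $\sqrt{\pi(h)p(x)}\,h(x)$. With $\|\cdot\|_*$ denoting the sum of the singular values, put
\[
\gamma(n):=\max_{\pi,p}\|A_{\pi,p}\|_*\ \ge1 .
\]
Merging rows or columns with equal sign patterns, and adding their weights, preserves the norm. Hence the maximum is attained and repetitions are harmless. By \cite{lss}, $\gamma(n)$ is the largest factorization norm $\gamma_2$ of the sign matrix of $\HH$ on $n$ points. The hereditary discrepancy of a matrix with $M$ rows lies between $\gamma_2/(C\log M)$ and $C\gamma_2\sqrt{\log M}$ \cite{mnt}. Sauer's lemma therefore gives, for $n\ge2$,
\begin{equation}
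\frac{\gamma(n)}{C\nu\log n}\le\disc(n)\le C\gamma(n)\sqrt{\nu\log n}. \label{eq:mnt}
\end{equation}

\subsection{Upper bound on the excess risk}
\begin{theorem}[Achievable excess risk]\label{thm:up}
For $0<\kappa\le1/50$ and $n\ge2$,
\[
R_n\le\frac\delta2+C\,\frac{\gamma(n)\,(\nu\log n)^3}{n}.
\]
\end{theorem}
The proofs of all theorems are in the appendices. Since $\gamma(n)\le\sqrt n$, the floor $\lim_n R_n$ is exactly $\delta/2$.

\begin{remark}
We have $\delta/2\le\sqrt{\kappa/2}$, which is what remains of (\ref{eq:wu}) after deleting both the mutual information and the last term. ERM cannot reach this floor. In the one-point example above, take $\E_\mu Y=-n^{-1/3}$. ERM predicts $-1$ with probability tending to one, while $\E_{\mu'}Y$ can be $\delta-o(1)$. Its excess risk is then $\delta-o(1)$.
\end{remark}

\subsection{Lower bound on the excess risk}
Call $\HH$ \emph{symmetric} if $\HH=-\HH$ and $|\HH|>2$.

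\begin{theorem}[Converse for each class]\label{thm:low}
Let $\HH$ be symmetric and $\kappa>0$. For all $n\ge C$,
\[
R_n\ge\frac\delta2+c\,\frac{\gamma(n)}{n\log^4n}.
\]
\end{theorem}
Combining the two theorems with (\ref{eq:mnt}) gives the main result.

\begin{corollary}[Cost of a finite source sample]\label{cor:main}
For every symmetric VC class and every fixed $0<\kappa\le1/50$,
\[
R_n=\frac12\sqrt{1-e^{-2\kappa}}+\tilde\Theta\Big(\frac{\disc(n)}n\Big).
\]
\end{corollary}

\subsection{Lower bound for algorithms with small mutual information}
A \emph{noise source} is a distribution whose feature takes at most $n$ values and whose label is a fair sign independent of the feature. For such a source, we identify $W$ with its restriction to those feature values. This can only decrease $I(W;Z_i)$.

\begin{theorem}[Memorization is necessary]\label{thm:info}
Let $\HH$ be symmetric with $\disc(n)=\tilde\Theta(n^a)$ for some $0<a<1/2$. Let $\kappa>0$ and $\iota\in[1/n,1]$. If an algorithm satisfies $\frac1n\sum_iI(W;Z_i)\le\iota$ for every noise source, then
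\[
R(P_{W|S})\ge\frac\delta2+\tilde\Omega\big(n^{a-1}\iota^{-(1-2a)/4}\big).
\]
\end{theorem}
Thus the rate $n^{a-1}$ of Corollary \ref{cor:main} can be attained up to logarithmic factors only if $\iota\ge1/\mathrm{polylog}(n)$.

\begin{remark}
Lower bounds on information are known for learning thresholds \cite{bassily}, where they come from the size of the domain, and for high-dimensional problems \cite{brown,attias}. Here the dimension is fixed and the source has at most $n$ feature values. On such a source, any algorithm with output in $\HH$ has $\sum_iI(W;Z_i)\le I(W;S)\le\nu\log(n+1)$. The shift raises the required information to nearly $n$ nats, and the proof shows that this information is about the random labels.
\end{remark}

\begin{remark}
The algorithm of Theorem \ref{thm:up} depends on $\kappa$ and comes from a minimax argument, so we make no claim about its running time. Its guarantee is in expectation. We have not determined the floor for $\kappa>1/50$ or the exact logarithmic factors, and we do not know whether Theorem \ref{thm:info} is tight for small $\iota$.
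\end{remark}

\section{Examples}
\subsection{A single feature value}
This case shows why the rate $n^{-1/2}$ can be beaten. The risk is affine in $W$, so only $f=\E W$ matters. Put $v=\E_\mu Y/\delta$. Lemma \ref{lem:dv} below bounds the excess risk over $h=\pm1$ by
\[
\tfrac\delta2\big(1+h(\vartheta v-f)-vf+\rho f^2\big)
\]
for a constant $\rho<1$. If $f=\vartheta v$, this is at most $\delta/2$. An unbiased estimate of $\vartheta v$ therefore reaches the floor whatever its variance, provided that it stays in $[-1,1]$. Informally, $n$ samples allow nearly $n$ directions to be estimated in this way, and discrepancy measures the part of the class that they miss.

\subsection{Linear classifiers}
Let $\HH$ consist of the open and closed affine halfspaces in $\mathbb R^d$, $d\ge2$. Then $\disc(n)=\Theta(n^{1/2-1/(2d)})$ \cite{matousek,cms}, so for $\kappa\le1/50$,
\[
R_n=\frac\delta2+\tilde\Theta\big(n^{-1/2-1/(2d)}\big).
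\]
An information budget $\iota$ multiplies the remainder by $\tilde\Omega(\iota^{-1/(4d)})$. In the plane, the optimal remainder is $\tilde\Theta(n^{-3/4})$. Every algorithm that outputs a random halfplane, including every Gibbs algorithm over $\HH$, has remainder $\tilde\Omega(n^{-5/8})$.

\subsection{Decision trees}
Fix $d$ and $k\ge2$, and let $\HH$ consist of the trees on $\mathbb R^d$ with axis-parallel splits and at most $k$ leaves. Each tree is a signed sum of at most $k$ indicators of boxes, and boxes have discrepancy $O(\log^{d+1/2}n)$ \cite{mnt}. Hence $R_n=\delta/2+\tilde\Theta(1/n)$. Trees of arbitrarily large VC dimension thus have a better exponent than halfplanes, whose VC dimension is three.

\appendices
\section{Proof of Theorem \ref{thm:up}}
Since $\kappa\le1/50$, we have $\delta<1/5$ and $\rho:=\frac{1+\delta}{2(1-2\delta)}<1$. We may assume $n\ge C$. Write $\gamma=\gamma(n)$ and $V=Y/\delta$, and let $|\cdot|$ denote the Euclidean norm.

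\subsection{Removing the target distribution}
As in \cite{wu}, we start from the variational formula for the KL divergence. Define
\[
J_\mu(h,f):=\E_\mu\big[\vartheta hV-(V+h)f+\rho f^2\big].
\]

\begin{lemma}\label{lem:dv}
If $D(\mu\|\mu')\le\kappa$, $h\in\HH$ and $|f|\le1$, then $L_{\mu'}(f)-L_{\mu'}(h)\le\frac\delta2(1+J_\mu(h,f))$.
\end{lemma}
\begin{proof}
Let $G=1-\delta Y(h-f)$. Then $G=(1-\delta Yh)(1+z)$, where
\[
z=\frac{\delta Yf}{1-\delta Yh}=\frac{\delta^2}{1-\delta^2}(V+h)f,\qquad |z|\le\frac{\delta|f|}{1-\delta}.
\]
We have $-\log(1-\delta Yh)=\kappa+Yh\artanh\delta$ and $-\log(1+z)\le-z+\frac{z^2}{2(1-|z|)}$. Therefore $-\E_\mu\log G\le\kappa+\frac{\delta^2}{1-\delta^2}J_\mu$. The variational formula gives $\log\E_{\mu'}G\ge\E_\mu\log G-\kappa$, so
\[
\E_{\mu'}G\ge(1-\delta^2)\exp\Big(-\frac{\delta^2J_\mu}{1-\delta^2}\Big)\ge1-\delta^2-\delta^2J_\mu .
\]
Finally, $\E_{\mu'}G=1-2\delta(L_{\mu'}(f)-L_{\mu'}(h))$.
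\end{proof}

\subsection{Learning an approximate factorization}
In this subsection and the next, $\FF\subseteq\HH$ is finite and $\Lambda=\log(n|\FF|)$. We identify points on which all members of $\FF$ take the same values, so that $\mathcal X$ is finite. The next lemma is a statistical relative of the online factorizations of Nikolov, Tang and Ullman \cite{ntu}. We need a fixed feature map with a small residual on fresh points, and give a direct proof.

\begin{lemma}\label{lem:feat}
From at most $n/2$ samples of an unknown distribution $P$ on $\mathcal X$, a randomized procedure constructs a map $\varphi$ into a Euclidean unit ball and vectors $\theta_h$ such that, for each $h\in\FF$, with $q_h=h-\theta_h^\top\varphi$,
\[
|\theta_h|^2\le C\gamma^2\Lambda^2,\qquad \E\|q_h\|_{L^2(P)}^2\le C\gamma^2\Lambda^3/n .
\]
\end{lemma}
\begin{proof}
Let $r=\lceil\log_2(n|\FF|)\rceil$ and $m=\lfloor n/(4r)\rfloor$. If $m=0$, take $\theta_h=0$. Otherwise let $\mathcal T=\{2^{-i}:0\le i\le\lceil\log_2m\rceil\}$ and $\Gamma=16\gamma^2|\mathcal T|$.

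\emph{Step 1: an average guarantee.} For a nonempty $\FF'\subseteq\FF$, we use $m$ samples to obtain
\begin{equation}
\avg_{h\in\FF'}|\theta_h|^2\le\Gamma,\qquad \E\avg_{h\in\FF'}\|q_h\|^2\le\Gamma/m. \label{eq:avg}
\end{equation}
Let $\psi(x)=|\FF'|^{-1/2}(h(x))_{h\in\FF'}$, a unit vector. Let $e_h$ be $|\FF'|^{1/2}$ times the $h$th basis vector. Then $h=e_h^\top\psi$ and $\avg e_he_h^\top=I$.

For each $\tau\in\mathcal T$, keep a matrix $\Sigma_\tau$, initially $\tau I$. Say that level $\tau$ \emph{covers} $x$ if $\psi(x)^\top\Sigma_\tau^{-1/2}\psi(x)\le\sqrt\tau$. Level $1$ covers every point. Process the samples in order, adding $\psi(X_t)\psi(X_t)^\top$ to the matrix of each level that does not cover $X_t$.

Consider one such update $\Sigma'=\Sigma+\psi\psi^\top$, and put $y=\psi^\top\Sigma^{-1/2}\psi/\sqrt\tau>1$. Since $\Sigma\succeq\tau I$, we have $\psi^\top\Sigma^{-1}\psi\le y$, so $\Sigma'\preceq(1+y)\Sigma$. Concavity and operator monotonicity of the square root give
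\[
\tr\Sigma'^{1/2}-\tr\Sigma^{1/2}\ge\tfrac12\psi^\top\Sigma'^{-1/2}\psi\ge\frac{y\sqrt\tau}{2\sqrt{1+y}}\ge\sqrt{\tau/8}.
\]
After $k$ updates, the total increase is at most $\tr(\Sigma_\tau-\tau I)^{1/2}$, which is at most $\gamma\sqrt k$ by the definition of $\gamma$. Hence, at all times,
\begin{equation}
k\le8\gamma^2/\tau,\qquad \tr(\Sigma_\tau-\tau I)^{1/2}\le\gamma^2\sqrt{8/\tau}. \label{eq:upd}
\end{equation}

Freeze the matrices just before a uniformly random step $t\in\{1,\dots,m\}$. Let $\tau(x)$ be the smallest level that covers $x$. In a direct sum over levels, let $\varphi(x)$ equal $\tau^{-1/4}\Sigma_\tau^{-1/4}\psi(x)$ in the summand $\tau=\tau(x)$, and zero in the others. Then $|\varphi|\le1$. Put
\[
\theta_h=\bigoplus_{\tau}\tau^{1/4}\Sigma_\tau^{1/4}(I-\tau\Sigma_\tau^{-1})e_h .
\]
An eigenvalue $\lambda+\tau$ of $\Sigma_\tau$ contributes $\sqrt\tau\lambda^2/(\lambda+\tau)^{3/2}\le\sqrt{\tau\lambda}$ to $\avg|\theta_h|^2$. So (\ref{eq:upd}) gives the first half of (\ref{eq:avg}). For $\tau=\tau(x)$, we have $q_h(x)=\tau e_h^\top\Sigma_\tau^{-1}\psi(x)$, and therefore
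\[
\avg q_h(x)^2=\tau^2\psi^\top\Sigma_\tau^{-2}\psi\le\sqrt\tau\,\psi^\top\Sigma_\tau^{-1/2}\psi\le\tau(x).
\]
Now $\E\int\tau(x)\,dP=\frac1m\E\sum_t\tau_t$, where $\tau_t$ is the smallest level covering $X_t$ when it arrives. If $\tau_t=\tau>\min\mathcal T$, then level $\tau/2$ is updated, which happens at most $16\gamma^2/\tau$ times. The smallest level contributes at most $1$ to the sum. Thus $\sum_t\tau_t\le\Gamma$, proving (\ref{eq:avg}).

\emph{Step 2: a guarantee for each $h$.} Draw $m$ further samples $X_i'$. Accept $h$ if $|\theta_h|^2\le4\Gamma$ and $\sum_iq_h(X_i')^2\le4\Gamma$. By Markov's inequality, the expected fraction rejected is at most $1/2$.

If $|\theta_h|^2\le4\Gamma$, then $q_h^2\le9\Gamma$ everywhere. Condition on Step 1 and put $y=m\|q_h\|^2/(9\Gamma)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the probability of acceptance is at most
\[
e^{4/9}\,\E\exp\Big(-\sum_i\frac{q_h(X_i')^2}{9\Gamma}\Big)\le e^{4/9-y/2}.
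\]
It follows that $\E[\|q_h\|^2\,1\{h\text{ accepted}\}]\le11\Gamma/m$.

Run both steps $r$ times with fresh samples, each time on the hypotheses not yet accepted. Some hypothesis remains with probability at most $|\FF|2^{-r}\le1/n$. Concatenate the feature maps and divide by $\sqrt r$. For an accepted $h$, place $\sqrt r$ times its vector in the block of the round that accepted it. Otherwise set $\theta_h=0$. Then $|\theta_h|^2\le4r\Gamma$ and $\E\|q_h\|^2\le11r\Gamma/m+1/n$.
\end{proof}

\subsection{Finite classes}
\begin{lemma}\label{lem:fin}
There is an algorithm whose mean output $f=\E W$ satisfies $J_\mu(h,f)\le C\gamma\Lambda^3/n$ for all $\mu$ and all $h\in\FF$.
\end{lemma}
\begin{proof}
\emph{Step 1: passing to a prior.} Since $\rho f^2=\max_{|b|\le2}(-bf-b^2/(4\rho))$, the quantity $J_\mu(h,f)$ is the maximum over $b:\mathcal X\to[-2,2]$ of
\begin{equation}
\E_\mu\big[\vartheta hV-b^2/(4\rho)-(V+h+b)f\big]. \label{eq:pay}
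\end{equation}
This is affine in the algorithm, viewed as a point of the cube $[-1,1]^{\mathcal Z^n\times\mathcal X}$. By the minimax theorem, it suffices to fix a finitely supported prior on $(\mu,h,b)$ and find an algorithm for which the average of (\ref{eq:pay}) is at most $C\gamma\Lambda^3/n$.

Draw $(\mu,h,b)$ from the prior, and then $Z_0,\dots,Z_n$ IID from $\mu$. Put $V_i=Y_i/\delta$, $H_i=h(X_i)$, $B_i=b(X_i)$ and $U_i=V_i+H_i+B_i$. These variables are bounded by a constant.

\emph{Step 2: a block in which little is learned.} We use a pigeonhole argument of the kind familiar from correlation rounding \cite{rt}. Let $\epsilon\in(0,1/2)$ be a constant chosen at the end. Take $N=\lceil C\epsilon^{-1}\log n\rceil$, $m=\lfloor n/(2N)\rfloor$ and $n_j=\lfloor n/2\rfloor+jm$. For $A\in\{U,V,H\}$, put $A^{(j)}=\E[A_0\mid X_0,Z_1,\dots,Z_{n_j}]$, and let
\[
\Xi_j=\frac1n+\E|U^{(j)}|+\E(U^{(j)})^2+\E(V^{(j)})^2+\E(H^{(j)})^2 .
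\]
Each term is nondecreasing in $j$, and $1/n\le\Xi_j\le C$. So some $j<N$ has $\Xi_{j+1}\le(1+\epsilon)\Xi_j$. Fix this $j$ and write $\Xi=\Xi_j$. Our algorithm outputs the sign of $U^{(j)}$, as a function of $X_0$.

Let $\mathcal P$ consist of $Z_1,\dots,Z_{n_j}$ and the independent randomness used to apply Lemma \ref{lem:feat} to the first $\lfloor n/2\rfloor$ points. Rename the next $m$ samples $Z_1,\dots,Z_m$. For $A\in\{U,V,H,B\}$, write $\bar A_t=\E[A_t\mid\mathcal P,X_t]$ and $\tilde A_t=A_t-\bar A_t$. By exchangeability and orthogonality, the average of (\ref{eq:pay}) equals
\begin{equation}
\E\Big[\vartheta\bar H_1\bar V_1-\frac{\bar B_1^2}{4\rho}-|\bar U_1|\Big]+\E\Big[\vartheta\tilde H_1\tilde V_1-\frac{\tilde B_1^2}{4\rho}\Big]. \label{eq:split}
\end{equation}
Substituting $\bar V_1=\bar U_1-\bar H_1-\bar B_1$ bounds the first integrand by
\[
-(1-\vartheta)|\bar U_1|-\vartheta(\bar H_1+\bar B_1/2)^2-\tfrac14(\rho^{-1}-\vartheta)\bar B_1^2\le-c(|\bar U_1|+\bar H_1^2+\bar B_1^2).
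\]
Also $\bar U_1^2\le C|\bar U_1|$ and $\bar V_1^2\le3(\bar U_1^2+\bar H_1^2+\bar B_1^2)$. Thus the first term of (\ref{eq:split}) is at most $-c_0(\Xi-1/n)$, with $c_0>0$ independent of $\epsilon$. Since $\vartheta<1<1/\rho$, it remains to show
\begin{equation}
\E\tilde H_1\tilde V_1\le\tfrac14\E\tilde B_1^2+C_0\epsilon\,\Xi+C_\epsilon\gamma\Lambda^3/n, \label{eq:goal}
\end{equation}
with $C_0$ independent of $\epsilon$. We then take $\epsilon\le c_0/C_0$.

\emph{Step 3: a triangular smoother.} Let $\eta=\epsilon^2/\log n\le1/2$. Put $\varphi_t=\varphi(X_t)$, and let $\Phi$ have rows $\varphi_t^\top$. Define $m\times m$ matrices by
\[
T_{ts}=\eta\,\varphi_t^\top\varphi_s\,1\{s<t\},\qquad M=(I+T)^{-1},\qquad K=I-M .
\]
Run the least-mean-squares recursion $w_1=0$, $w_{t+1}=w_t+\eta(y_t-\varphi_t^\top w_t)\varphi_t$ on a vector $y$. Its residual vector $e$ solves $y=e+Te$, so its predictions are $Ky$. Unrolling the recursion gives, for $s<t$,
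\begin{equation}
K_{ts}=\eta\,\varphi_t^\top(I-\eta\varphi_{t-1}\varphi_{t-1}^\top)\cdots(I-\eta\varphi_{s+1}\varphi_{s+1}^\top)\varphi_s . \label{eq:K}
\end{equation}
The usual energy bound for this recursion (cf.\ \cite{hsk}) follows from
\[
(MM^\top)^{-1}=(I+T)^\top(I+T)\succeq I+T+T^\top\succeq(1-\eta)I+\eta\Phi\Phi^\top .
\]
Since $(MM^\top)_{tt}=1+\sum_sK_{ts}^2$, we obtain
\begin{equation}
\|M\|^2\le2,\qquad\|K\|\le3,\qquad\sum_sK_{ts}^2\le2\eta,\qquad|M^\top\Phi\theta|^2\le|\theta|^2/\eta . \label{eq:lms}
\end{equation}

Condition on $\mathcal P$ and $(\mu,h,b)$. The $Z_t$ are then IID, and each $\tilde A_t$ is a fixed function of $Z_t$. For functions $a,a'$ on $\mathcal Z$, put $g_a=\E_\mu[a\varphi]$ and $G=\E_\mu[\varphi\varphi^\top]\preceq I$. By (\ref{eq:K}) and independence,
\[
Q(a,a'):=\E\sum_{s<t}a(Z_t)K_{ts}a'(Z_s)=\sum_{s<t}\eta\,g_a^\top(I-\eta G)^{t-s-1}g_{a'} .
\]
So $Q$ is symmetric and positive semidefinite, although $K$ is strictly triangular. The vector $g_a$ lies in the range of $G$. Summing the geometric series and using Bessel's inequality gives $Q(a,a)\le m\,g_a^\top G^+g_a\le m\,\E_\mu a^2$. Moreover,
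\[
Q(\tilde H,\tilde V)=Q(\tilde U,\tilde V)-Q(\tilde V+\tilde B/2,\tilde V+\tilde B/2)+\tfrac14Q(\tilde B,\tilde B).
\]
Remove the conditioning and use $I=K+M$. In vector notation,
\begin{equation}
m\,\E\tilde H_1\tilde V_1\le\frac m4\E\tilde B_1^2+\E\,\tilde U^\top K\tilde V+\E\,\tilde H^\top M\tilde V. \label{eq:two}
\end{equation}

\emph{Step 4: the last two terms.} Let $\GG_t$ be generated by $\mathcal P$, $X_1,\dots,X_m$ and $Y_1,\dots,Y_{t-1}$. Put $A_t'=\E[\tilde A_t\mid\GG_t]$. Besides $\mathcal P$ and $X_t$, this conditioning involves only $m-1$ other samples. By exchangeability and Jensen's inequality, the $L^1$ and $L^2$ norms of $A_t'$ are at most those of $A^{(j+1)}-A^{(j)}$. The choice of $j$ then gives
\begin{equation}
\E(A_t')^2\le\epsilon\,\Xi\quad(A=U,V,H),\qquad\E|U_t'|\le3\,\Xi . \label{eq:small}
\end{equation}
The entries of $\xi=\tilde V-V'$ are martingale differences with conditional range at most $2/\delta$. By Hoeffding's lemma, every $\GG_1$-measurable vector $a$ satisfies
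\begin{equation}
\E\exp\big(a^\top\xi-|a|^2/(2\delta^2)\big)\le1. \label{eq:hoef}
\end{equation}

Since $(K\tilde V)_t$ is $\GG_t$-measurable,
\[
\E\,\tilde U^\top K\tilde V=\E\,U'^\top KV'+\E\,U'^\top K\xi .
\]
The first term is at most $3m\epsilon\,\Xi$. By (\ref{eq:lms}) and (\ref{eq:hoef}), $\Pr(|(K\xi)_t|>y)\le2e^{-\delta^2y^2/(4\eta)}$, so $\E(|(K\xi)_t|-2\epsilon/\delta)_+\le C/n$. As $U_t'$ is bounded, (\ref{eq:small}) bounds the second term by $m(6\epsilon\,\Xi/\delta+C/n)$.

Next, $(MV')_t$ is $\GG_t$-measurable and $M^\top\bar H$ is $\GG_1$-measurable. Hence
\[
\E\,\tilde H^\top M\tilde V=\E\,H'^\top MV'+\E\,H^\top M\xi .
\]
The first term is at most $2m\epsilon\,\Xi$. For each fixed $g\in\FF$, the vector $a_g=M^\top(g(X_t))_{t\le m}$ is $\GG_1$-measurable. Summing (\ref{eq:hoef}) over $g$ and using Jensen's inequality gives, for $\lambda>0$,
\[
\E\max_{g\in\FF}\big(\lambda a_g^\top\xi-\lambda^2|a_g|^2/(2\delta^2)\big)\le\log|\FF| .
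\]
Evaluate at $g=h$ and optimize $\lambda$ to get $\E\,H^\top M\xi\le\delta^{-1}(2\Lambda\,\E|a_h|^2)^{1/2}$. By (\ref{eq:lms}) and Lemma \ref{lem:feat},
\[
\E|a_h|^2\le2\,\E|\theta_h|^2/\eta+4m\,\E\|q_h\|^2\le C_\epsilon\gamma^2\Lambda^3 .
\]
So $\E\,H^\top M\xi\le C_\epsilon\gamma\Lambda^2$. Dividing (\ref{eq:two}) by $m\ge c_\epsilon n/\log n$ proves (\ref{eq:goal}).
\end{proof}

\subsection{VC classes}
Use the first half of the sample to choose $\FF\subseteq\HH$, with one representative of each labeling of those points. Then $|\FF|\le(n+1)^\nu$. Apply Lemma \ref{lem:fin} to the second half, and let $f$ be the mean output given the first half.

Fix $h\in\HH$ and let $h'$ be its representative. Any rule that picks a hypothesis consistent with $h$ on the first half has $\E\,\mu(h\ne h')\le C\nu\log n/n$ \cite{behw}. Also $|J_\mu(h,f)-J_\mu(h',f)|\le C\mu(h\ne h')$. Hence $\E J_\mu(h,f)\le C\gamma(\nu\log n)^3/n$. Since $\E L_{\mu'}(W)=\E L_{\mu'}(f)$, Lemma \ref{lem:dv} proves Theorem \ref{thm:up}. \qed

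\section{Proofs of Theorems \ref{thm:low} and \ref{thm:info}}
Throughout this appendix, $\HH$ is symmetric, $n\ge C$ and $2\le N\le n$.

\subsection{Choosing the hard directions}
\begin{lemma}\label{lem:dir}
There are distributions $\pi$ and $p$ as in the definition of $\gamma(N)$, a point $x_0$, an integer $1\le k\le N$, a number $\sigma>0$, and $\mathbb R^k$-valued maps $u$ on $\operatorname{supp}\pi$ and $v$ on $\operatorname{supp}p\cup\{x_0\}$ with the following properties, where $g(x)=\E_\pi[h(x)u(h)]$:
\begin{itemize}
\item[(a)] $\E_\pi uu^\top=\E_pvv^\top=I$, and $|u|^2,|v|^2\le Ck\log n$;
\item[(b)] $v(x_0)=g(x_0)=0$, $\ \E_p\,g^\top v\ge k\sigma$, and $\E_p\,gg^\top\preceq4\sigma^2I$;
\item[(c)] $\gamma(N)/(C\log n)\le k\sigma\le e\gamma(k)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\gamma=\gamma(N)$, and suppose first that $\gamma<14$. There are $h,h'\in\HH$ with $h'\ne\pm h$, so $\{\pm h,\pm h'\}$ shatters two points $x_0,x_1$. Take $\pi$ uniform on these four functions, $p$ concentrated at $x_1$, $u(h)=h(x_1)$, $v=1_{\{x_1\}}$ and $k=\sigma=1$.

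Now let $\gamma\ge14$ and take maximizing $\pi,p$. On their supports, write the singular value decomposition $h(x)=\sum_j\sigma_ju_j(h)v_j(x)$, with $u_j$ orthonormal in $L^2(\pi)$ and $v_j$ in $L^2(p)$. It has at most $N$ terms, and $\sum\sigma_j=\gamma$, $\sum\sigma_j^2=1$.

Let $F(h)=\sum_j\sigma_ju_j(h)^2$ and $\pi'=F^2\pi/\E_\pi F^2$. The matrix with entries $\sqrt{\pi(h)p(x)}\sum_ju_j(h)v_j(x)$ has operator norm one, and its inner product with $A_{\pi',p}$ is $(\E_\pi F^2)^{1/2}$. So $(\E_\pi F^2)^{1/2}\le\gamma=\E_\pi F$, which forces $F$ to be constant. The same argument applies to columns, and on the supports we get
\begin{equation}
\sum_j\sigma_ju_j(h)^2=\sum_j\sigma_jv_j(x)^2=\gamma . \label{eq:kkt}
\end{equation}

Group the singular values into the ranges $(2^{-i-1},2^{-i}]$, $0\le i<\lceil\log_2N\rceil$. Those left over sum to at most $1$. Ranges containing at most three values contribute at most $6$. So some range $(\sigma,2\sigma]$ contains $k+2\ge4$ values whose sum is at least $\gamma/(2\lceil\log_2N\rceil)$. This gives the first inequality in (c).

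Collect the singular functions of this range in vectors $u^\circ,v^\circ$, and its singular values in a diagonal matrix $\Sigma$. Choose a $(k+2)\times k$ matrix $O$ with orthonormal columns orthogonal to $v^\circ(x_0)$ and $\Sigma v^\circ(x_0)$, where $x_0$ is any point in the support of $p$. Put $u=O^\top u^\circ$ and $v=O^\top v^\circ$. Then $g=O^\top\Sigma v^\circ$, which gives (b). By (\ref{eq:kkt}), $|u|^2,|v|^2\le\gamma/\sigma$, which gives (a).

Finally, let $A=(h_i(x_j))_{i,j\le k}$, with the $h_i\sim\pi$ and $x_j\sim p$ independent. The Cauchy--Binet formula gives
\[
\E(\det A)^2=(k!)^2\sum_{j_1<\dots<j_k}\sigma_{j_1}^2\cdots\sigma_{j_k}^2\ge(k\sigma/e)^{2k}.
\]
On the other hand, $|\det A|^{1/k}\le\|A\|_*/k\le\gamma(k)$. This completes (c).
\end{proof}

\subsection{A prior on sources and targets}
For $0<t\le n$, let $P$ be the mixture giving weight $t/n$ to $p$ and the remaining weight to $x_0$. Let $\E_0$ denote expectation when the algorithm is run on features drawn from $P$ with independent fair labels. Define
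\[
\omega=\int Wg\,dp,\qquad\mathcal E=\E_0\sum_{i=1}^nY_i\,v(X_i)^\top\omega .
\]
By Lemma \ref{lem:dir}(b), $|\omega|\le2\sigma$. The quantity $\mathcal E$ measures how strongly the output responds to individual labels.

\begin{lemma}\label{lem:prior}
If $\vartheta^2k/16\le t\le n$ and $\mathcal E\le\vartheta k\sigma/2$, then
\[
R(P_{W|S})\ge\frac\delta2+c\sqrt{\frac tk}\,\frac{\gamma(N)}{n\log^4n}.
\]
\end{lemma}
\begin{proof}
We use moment matching, in the manner of \cite{lns}. Let $r_0=\lceil\log n\rceil$. Bernstein's inequality states that $|q'(0)|\le r_0\max_{[-1,1]}|q|$ for polynomials $q$ of degree at most $r_0$. So the function $z$ has uniform distance at least $1/r_0$ from the span of the odd powers $z^r$, $3\le r\le r_0$. By the Hahn--Banach theorem, some signed measure of total variation one annihilates these powers and gives $z$ an integral of at least $1/r_0$. Reflecting its negative part about the origin yields a random variable $\lambda\in[-1,1]$ with
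\[
\E\lambda\ge1/r_0,\qquad\E\lambda^r=0\quad\text{for odd }3\le r\le r_0 .
\]

Draw $\lambda$, $h\sim\pi$ and a fair sign $s$ independently. Let $\epsilon=c_1/(\sqrt{tk}\log^2n)$ for a small constant $c_1$. The source has marginal $P$ and conditional label mean
\[
m(x)=s\lambda\epsilon\,u(h)^\top v(x).
\]
By Lemma \ref{lem:dir}(a), $|m|\le1/2$ and $t\epsilon^2|u|^2\le1$.

Let $\mathrm{kl}(z,y)$ be the divergence between random signs with means $z$ and $y$. Define $\Psi(z)\in(z,1)$ by $\mathrm{kl}(z,\Psi(z))=\kappa$. The partial derivatives of $\mathrm{kl}$ are $\artanh z-\artanh y$ and $(y-z)/(1-y^2)$. So $\Psi$ is smooth, with $\Psi(0)=\delta$ and $\Psi'(0)=\vartheta$. The target has marginal $P$ and conditional label mean
\[
m'=sh\,\Psi(shm)=\delta sh+\vartheta m+O(m^2).
\]
Then $D(\mu\|\mu')=\kappa$. Comparing $W$ with $sh\in\HH$ gives $2R(P_{W|S})\ge\E\int m'(sh-W)\,dP$, and hence
\begin{equation}
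2R(P_{W|S})-\delta\ge\vartheta\,\E\!\int\! shm\,dP-C\,\E\!\int\! m^2dP-\vartheta\,\E\!\int\! mW\,dP-\delta\,\E\!\int\! shW\,dP. \label{eq:four}
\end{equation}
The first expectation is at least $\frac tn\epsilon k\sigma\,\E\lambda$, and the second is at most $\frac tn\epsilon^2k$.

For the other two, expand the likelihood ratio of the sample with respect to fair labels:
\[
\prod_i(1+Y_im(X_i))=\sum_{r=0}^n(s\lambda)^r\mathcal L_r(h),\qquad
\mathcal L_r(h)=\epsilon^r\sum_{|I|=r}\prod_{i\in I}Y_i\,u(h)^\top v(X_i).
\]
Terms of different degrees are orthogonal under $\E_0$, and
\begin{equation}
\E_0\,\mathcal L_r(h)\mathcal L_r(h')=\binom nr\Big(\frac tn\epsilon^2u(h)^\top u(h')\Big)^r. \label{eq:chaos}
\end{equation}
In both remaining expectations, averaging over $s$ removes the even degrees.

The third expectation equals $\frac tn\epsilon\,\E_0[\zeta^\top\!\int Wv\,dp]$, where $\zeta=\sum_{r\text{ odd}}\E\lambda^{r+1}\,\E_\pi[u(h)\mathcal L_r(h)]$. Bessel's inequality gives $|\int Wv\,dp|\le1$. For independent copies $u,u'$ of $u(h)$, we have $\E(u^\top u')^2=k$ and $t\epsilon^2|u^\top u'|\le1$. So (\ref{eq:chaos}) gives
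\[
\E_0|\zeta|^2\le\sum_{r\text{ odd}}\frac{(t\epsilon^2)^r}{r!}\E(u^\top u')^{r+1}\le2t\epsilon^2k .
\]
The third expectation is therefore at most $2\frac tn\epsilon^2\sqrt{tk}$.

In the fourth expectation, degree one contributes exactly $\frac tn\epsilon\,\mathcal E\,\E\lambda$, because $g(x_0)=0$. The odd degrees from $3$ to $r_0$ vanish. By (\ref{eq:chaos}), the rest contribute at most $\sum_{r>r_0}(r!)^{-1/2}\le n^{-2}$.

Substituting in (\ref{eq:four}),
\[
2R(P_{W|S})-\delta\ge\frac tn\epsilon\Big[\frac{\vartheta k\sigma}{2r_0}-C\epsilon\big(k+\sqrt{tk}\big)\Big]-n^{-2}.
\]
The first term in the bracket is at least $c\gamma(N)/\log^2n$, and the second is at most $Cc_1/\log^2n$. For small $c_1$, the second is at most half the first. The term $n^{-2}$ is negligible for $n\ge C$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
Every algorithm satisfies $\mathcal E\le2\sigma\,\E_0|\sum_iY_iv(X_i)|\le2\sigma\sqrt{tk}$. Apply Lemma \ref{lem:prior} with $N=n$ and $t=\vartheta^2k/16$. \qed

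\subsection{Proof of Theorem \ref{thm:info}}
Take $t=n$, so that $P=p$ and $\E_0$ refers to a noise source. Pinsker's inequality gives
\[
\E_0\big(\E_0[Y_i\mid W,X_i]\big)^2\le2I(W;Y_i\mid X_i)\le2I(W;Z_i).
\]
Since $\omega$ is a function of $W$, the Cauchy--Schwarz inequality yields
\[
\mathcal E\le\sqrt{2n\iota}\,\Big(4\sigma^2\,\E_0\Big\|\sum_iv(X_i)v(X_i)^\top\Big\|\Big)^{1/2}.
\]
For independent positive semidefinite $k\times k$ matrices $A_i$ of norm at most $b$, the matrix Chernoff bound \cite[Theorem 5.1.1]{tropp} states that $\E\|\sum A_i\|\le(e-1)\|\sum\E A_i\|+b\log k$. By Lemma \ref{lem:dir}(a), it follows that $\mathcal E\le C\sigma n\sqrt\iota\log n$. So Lemma \ref{lem:prior} applies whenever $k\ge k_0:=\lceil Cn\sqrt\iota\log n\rceil$.

Set $N=\lceil k_0\log^{C_1}n\rceil$, where $C_1$ is a large constant that may depend on $\HH$. If $N>n$, then $\iota\ge1/\mathrm{polylog}(n)$, and the claim follows from Theorem \ref{thm:low}. Otherwise, (\ref{eq:mnt}) shows that $\gamma$ grows with exponent $a>0$ up to logarithmic factors. For large $C_1$ and $n$, Lemma \ref{lem:dir}(c) then gives
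\[
e\gamma(k)\ge\gamma(N)/(C\log n)>e\gamma(k_0).
\]
Since $\gamma$ is nondecreasing, $k>k_0$. As $k\le N$, Lemma \ref{lem:prior} gives
\[
R(P_{W|S})-\frac\delta2\ge\frac{c\,\gamma(N)}{\sqrt{nN}\log^4n}=\tilde\Omega\big(n^{a-1}\iota^{-(1-2a)/4}\big).
\]
This proves the theorem. \qed

\end{document}
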